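# Sharp worst-case memory bounds for zero-sum stochastic Bayesian games with mixing transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory a near-optimal strategy needs in a two-player zero-sum stochastic Bayesian game with public actions and finite private state sets $\mathcal K$ and $\mathcal L$. Let $d=|\mathcal K|+|\mathcal L|-2\ge1$. If any two rows of each transition matrix have overlapping supports, then $O(\varepsilon^{-d/2})$ memory states suffice to come within $\varepsilon$ per stage of the value, for every horizon. The strategy is computed by one-stage linear programs. This order is optimal in the worst case. For all such $\mathcal K$ and $\mathcal L$ we construct one finite game with positive transition matrices in which each player needs $\Omega(\varepsilon^{-d/2})$ states, when payoffs are undiscounted and the horizon is at least a constant times $1/\varepsilon$. The lower bound allows a clock and hidden randomized memory. It applies even to a player who observes the entire state of the game.

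## 1 Introduction

Sensors, jammers and other embedded devices face adversaries over long periods with little storage. Each side usually has private information, such as its position, which changes during play. Zero-sum stochastic Bayesian games model this situation. They extend the repeated games of Aumann and Maschler [2] and the Markov chain games of Gensbittel and Renault [7].

The sequence form [16] solves these games, but its strategies depend on the whole history. Dual games [5, 15] replace the history by a sufficient statistic, consisting of a belief and a vector payoff. With the aim of saving memory, Orpa and Li [14] gave linear programs (LPs) that initialize and update this statistic, and applied them window by window. The statistic is a real vector, however, and can encode an arbitrarily long history. This leaves a basic question: how many bits does a player really have to keep?

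The closest upper bound we know is due to Kamble, Loiseau and Walrand [10]. They treat discounted repeated games with vector losses, which correspond to a constant state that is private on one side only. For a fixed discount factor their automata have $O(\varepsilon^{-(|\mathcal K|-1)})$ states. Horák et al. [9] use LPs over finite point sets to solve one-sided stochastic games. On the converse side, Kutay, Eryilmaz and Shroff [13] give Fano-type bounds for finite controllers of partially observed Markov decision processes. Hansen, Ibsen-Jensen and Neyman [8] study memory in stochastic games whose state is public.

This paper determines the worst-case order of the memory for undiscounted games with mixing transitions, meaning that any two rows of each transition matrix overlap. For long horizons, an error of $\varepsilon$ per stage takes
$$\frac{|\mathcal K|+|\mathcal L|-2}{2}\,\log_2\frac1\varepsilon+O(1)\quad\text{bits}.$$
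The upper bound (Theorem 1) also covers finite-horizon discounted games without mixing. It halves the exponent of [10] and allows controlled private states on both sides.

Our main result is the matching lower bound (Theorem 2). It shows that a player's own states, which he observes, contribute as much to the exponent as the states hidden from him, and that the two contributions add. A single game works for all $\varepsilon$, and its transitions can be made to mix arbitrarily fast without enlarging the action sets.

Section 2 gives the model, Section 3 the basic facts on vector payoffs, and Section 4 the problem. Section 5 presents the LPs and the strategy. Section 6 proves the two bounds, and Section 7 applies the upper bound to a jamming game. The longest proof is in the Appendix.

## 2 Game model

We use the model of [14]. Write $\Delta(\mathcal K)$ for the probability distributions on $\mathcal K$. A game consists of

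- finite state sets $\mathcal K,\mathcal L$ and finite action sets $\mathcal A,\mathcal B$ for players 1 and 2;
- initial distributions $p\in\Delta(\mathcal K)$ and $q\in\Delta(\mathcal L)$;
- stochastic matrices $P_{a,b}$ on $\mathcal K$ and $Q_{a,b}$ on $\mathcal L$;
- payoffs $G_{k,l}(a,b)\in[0,\bar G]$, paid by player 2 to player 1.

The states $k_1\sim p$ and $l_1\sim q$ are independent. At stage $t$ each player sees his own state, and the actions $a_t,b_t$ are chosen simultaneously and announced. Then $k_{t+1}\sim P_{a_t,b_t}(k_t,\cdot)$ and $l_{t+1}\sim Q_{a_t,b_t}(l_t,\cdot)$ are drawn independently. Payoffs are not observed during play.

For $\lambda\in(0,1]$ and strategies $\sigma,\tau$, let
$$\gamma_N(\sigma,\tau)=E\sum_{t=1}^N\lambda^{t-1}G_{k_t,l_t}(a_t,b_t),\qquad J_N^\tau=\max_\sigma\gamma_N(\sigma,\tau).$$
The value is $v_N(p,q)=\min_\tau J_N^\tau$.

Let $\rho$ be the largest total variation distance between two rows of the same matrix $P_{a,b}$ or $Q_{a,b}$. The game is *mixing* if $\rho<1$. Throughout,
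$$d=|\mathcal K|+|\mathcal L|-2\ge1,\qquad \Lambda_n=\sum_{t=0}^{n-1}\lambda^t,\qquad H=\bar G\min\Big\{N,\frac1{1-\lambda\rho}\Big\},$$
with $1/0=\infty$. We write $\operatorname{sp}(z)=\max_kz(k)-\min_kz(k)$. We work with player 2. Exchanging the roles gives the results for player 1, with the same $d$.

## 3 Preliminary results

A *pair* is an element $w=(q_w,z_w)$ of $\Delta(\mathcal L)\times\mathbb R^{\mathcal K}$. A prior $q$ and an $n$-stage strategy $\tau$ determine a pair $(q,z)$, where $z(k)$ is player 1's best payoff against $\tau$ from $k_1=k$. Let $\mathcal C_n$ be the compact set of these pairs, with $\mathcal C_0=\Delta(\mathcal L)\times\{0\}$. Then
$$v_n(p,q)=\min\{p^Tz:(q,z)\in\mathcal C_n\}.\tag{1}$$
Here $(-z,q)$ plays the role of the dual game statistic of [14]. Adding a constant to its vector payoff does not affect optimal play, so the statistic has $d$ degrees of freedom.

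For a set $W$ of pairs, let $\mathcal D(W)$ consist of the pairs $(q,z)$ for which there are $y(l,b)\ge0$ and finitely supported weights $\theta_{a,b}(w)\ge0$, $w\in W$, such that
$$\sum_by(l,b)=q(l)\qquad\forall l,\tag{2}$$
$$\sum_w\theta_{a,b}(w)q_w(l')=\sum_ly(l,b)Q_{a,b}(l,l')\qquad\forall a,b,l',\tag{3}$$
$$z(k)\ge\sum_{l,b}y(l,b)G_{k,l}(a,b)+\lambda\sum_{b,w,k'}\theta_{a,b}(w)P_{a,b}(k,k')z_w(k')\qquad\forall a,k.\tag{4}$$
We call $(y,\theta)$ a *certificate* of $(q,z)$. This is the dual recursion of [14, 15], written for sets in the manner of [1, 10]. Note that $\sum_{b,w}\theta_{a,b}(w)=1$ for each $a$.

For a real number $\eta$, let $\mathcal C+\eta=\{(q,z+\eta\mathbf 1):(q,z)\in\mathcal C\}$. Say that $W$ *covers $\mathcal C$ within $\eta$* if for every $(q,z)\in\mathcal C$ there is $(q,z')\in\operatorname{conv}W$ with $z'\le z+\eta\mathbf 1$. In that case, substituting these convex combinations into (3) and (4) gives
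$$\mathcal D(\mathcal C)+\lambda\eta\subset\mathcal D(W).\tag{5}$$

**Lemma 1.** *Let $1\le n\le N$.*

*(a) $\mathcal C_n\subset\mathcal D(\mathcal C_{n-1})$.*

*(b) Every $(q,z)\in\mathcal C_n$ has $\operatorname{sp}(z)\le H$, and $v_n$ is $H$-Lipschitz in each argument for total variation distance.*

*(c) For $(q,z)\in\mathcal C_n$, $p\in\Delta(\mathcal K)$ and $\nu\in\mathbb R^{\mathcal L}$, there is $(q',z')\in\mathcal C_n$ with $q'$ supported on $F_\nu=\{l:\nu(l)\le\min\nu+H\}$ and $p^Tz'+\nu^Tq'\le p^Tz+\nu^Tq$.*

*Proof.* Let $(q,z)$ come from $\tau$. Put $y(l,b)=q(l)\tau_1(b\mid l)$ and $\bar y(b)=\sum_ly(l,b)$. After actions $(a,b)$ with $\bar y(b)>0$, the law of $l_2$ is
$$q_{a,b}=\sum_ly(l,b)Q_{a,b}(l,\cdot)/\bar y(b),$$
whatever player 1's states are. Treating $l_1$ as a private draw from its conditional law given $l_2$ turns the rest of $\tau$ into an $(n-1)$-stage strategy. Let $(q_{a,b},z_{a,b})$ be its pair. Player 1's best reply satisfies
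$$z(k)=\max_a\Big\{\sum_{l,b}y(l,b)G_{k,l}(a,b)+\lambda\sum_{b,k'}\bar y(b)P_{a,b}(k,k')z_{a,b}(k')\Big\},$$
which proves (a).

Using the maximizing action of one state at another state gives $\operatorname{sp}(z)\le\bar G+\lambda\rho\max_{a,b}\operatorname{sp}(z_{a,b})$. Induction gives $\operatorname{sp}(z)\le H$, and (1) then gives the Lipschitz bound in $p$. Exchanging the players gives it in $q$. This proves (b).

For (c), obtain $q'$ by moving all the mass of $q$ outside $F_\nu$ to a minimizer of $\nu$. Each unit moved lowers $\nu^Tq$ by more than $H$ and raises $v_n(p,q)$ by at most $H$. Choose $z'$ attaining (1) at $(p,q')$. ∎

## 4 Problem statement

**Definition 1.** An *$M$-state strategy* of player 2 has a memory $m_t\in\{1,\dots,M\}$, hidden from player 1, and three randomized rules:

- $m_1$ is drawn from a law depending on $l_1$;
- $b_t$ is drawn from a law depending on $(t,m_t,l_t)$;
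- $m_{t+1}$ is drawn from a law depending on $(t,m_t,l_t,a_t,b_t,l_{t+1})$.

It is *clockless* if the rules do not depend on $t$. A strategy $\tau$ is *$\varepsilon$-optimal* if $J_N^\tau-v_N(p,q)\le\varepsilon\Lambda_N$.

We seek the least $M$ for which an $\varepsilon$-optimal $M$-state strategy exists. The rules are fixed before play and are not counted as memory.

There are two difficulties. For an upper bound, the stored belief must remain consistent with what the opponent can infer, so rounding it needs care. For a lower bound, it is not enough to show that the statistic takes many values. A player with hidden random memory might reproduce the right behavior without storing the statistic.

## 5 Finite memory strategies and their LP formulations

### 5.1 LPs to select the memory states

Fix $\delta\in(0,1]$. For each nonempty $F\subset\mathcal L$ fix $l_F\in F$. A *direction* for $F$ is a point $(p,\nu)\in\Delta(\mathcal K)\times[-H,H]^F$ with $\nu(l_F)=0$. Choose a grid of $O(\delta^{-d})$ directions that approximates every direction to within $\delta/2$ in $p$ (total variation) and $\delta H/2$ in $\nu$ (maximum norm).

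To *prune* a set $\mathcal D$ of pairs, run through the grid of each $F$ and solve
$$\min\{p^Tz+\nu^Tq:\ (q,z)\in\mathcal D,\ \operatorname{supp}q\subset F\}.\tag{6}$$
Keep the minimizer if its objective is smaller, by more than $\delta H$, than that of every pair already kept for $F$. The output is the set of all kept pairs.

Greedy selection of this kind goes back to Kamenev [11], and the count below adapts the argument of Dudley [6] and Bronshtein and Ivanov [4]. Treating each $F$ separately lets us reproduce beliefs exactly.

**Lemma 2.** *Let $\mathcal C\subset\mathcal D$. Suppose that all pairs in $\mathcal D$ have $\operatorname{sp}(z)\le H$, that $\mathcal C$ has the property in Lemma 1(c), and that the minima (6) are attained. Then pruning $\mathcal D$ gives a set $W$ that covers $\mathcal C$ within $3\delta H$, and*
$$|W|\le2^{|\mathcal L|}(9d/\delta)^{d/2}.$$

*Proof.* Fix $F$ and $k_0\in\mathcal K$. To a pair $(q,z)$ kept at direction $(p,\nu)$, associate
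$$\phi=\Big((p(k))_{k\ne k_0},\ \big(\tfrac{\nu(l)}H\big)_{l\in F\setminus\{l_F\}}\Big),\qquad \psi=\Big(\big(\tfrac{z(k)-z(k_0)}H\big)_{k\ne k_0},\ (q(l))_{l\in F\setminus\{l_F\}}\Big).$$
Both vectors have at most $d$ coordinates, all in $[-1,1]$.

Suppose pair 1 was kept before pair 2. Adding the optimality inequality of the first to the selection inequality of the second gives
$$(\phi_2-\phi_1)^T(\psi_1-\psi_2)>\delta.$$
In some coordinate the product of the two factors exceeds $\delta/d$, so their sum exceeds $2\sqrt{\delta/d}$ in absolute value. The points $\phi-\psi$ are therefore more than $2\sqrt{\delta/d}$ apart in the maximum norm. They lie in a cube of side 4, so there are at most $\lceil2\sqrt{d/\delta}\,\rceil^d\le(9d/\delta)^{d/2}$ of them. Summing over $F$ bounds $|W|$.

Now take $(q,z)\in\mathcal C$, $p\in\Delta(\mathcal K)$ and $\nu\in\mathbb R^{\mathcal L}$. Let $F=F_\nu$ and $(q',z')$ be as in Lemma 1(c), and shift $\nu$ so that $\nu(l_F)=0$. At a grid direction approximating $(p,\nu|_F)$, some pair kept for $F$ has objective at most $\delta H$ above that of $(q',z')$. Returning to $(p,\nu)$ changes this difference by at most $2\delta H$. Hence
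$$\sup_{p,\nu}\ \min_{w\in W}\big[p^T(z_w-z)+\nu^T(q_w-q)\big]\le3\delta H.$$
By the minimax theorem, a single $w\in\operatorname{conv}W$ satisfies this bound for all $(p,\nu)$. This forces $q_w=q$ and $z_w\le z+3\delta H\mathbf 1$. ∎

### 5.2 The strategy

**Algorithm 1 (player 2).**

1. Let $W_0$ consist of the pairs $(q',0)$ with $q'$ a point mass.
2. For $n=1,\dots,N$, obtain $W_n$ by pruning $\{(q',z)\in\mathcal D(W_{n-1}):\operatorname{sp}(z)\le H\}$. Store a certificate $(y^w,\theta^w)$ for each $w\in W_n$.
3. Choose weights $\theta_0\ge0$ on $W_N$ minimizing $\sum_w\theta_0(w)p^Tz_w$ subject to $\sum_w\theta_0(w)q_w=q$. On seeing $l_1$, set $m_1=w$ with probability proportional to $\theta_0(w)q_w(l_1)$.
4. At stage $t$, with $m_t=w\in W_{N+1-t}$, play $b$ with probability $y^w(l_t,b)/q_w(l_t)$.
5. On seeing $a_t,b_t,l_{t+1}$, set $m_{t+1}=w'$ with probability proportional to $\theta^w_{a_t,b_t}(w')q_{w'}(l_{t+1})$. Return to step 4 until the game ends.

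Zero denominators occur with probability zero, as the next proof shows.

In step 2, each problem (6) is an LP. For fixed $|\mathcal K|$ and $|\mathcal L|$ there are $O(N\delta^{-d})$ of them, each with $O(|\mathcal A||\mathcal B|\delta^{-d/2})$ variables and constraints.

## 6 Performance analysis

### 6.1 The upper bound

**Theorem 1.** *For any game, any $N$, any $\lambda\in(0,1]$ and $0<\varepsilon\le H$, Algorithm 1 with $\delta=\varepsilon/(3H)$ is $\varepsilon$-optimal and uses at most*
$$2^{|\mathcal L|}(27dH/\varepsilon)^{d/2}$$
*states. The guarantee holds even if player 1 sees the memory. If $\lambda\rho<1$, the number of states is $O(\varepsilon^{-d/2})$ uniformly in $N$.*

*Proof.* We claim that $W_n$ covers $\mathcal C_n$ within $\eta_n=3\delta H\Lambda_n$. This is clear for $n=0$. If it holds for $n-1$, then by Lemma 1 and (5) the set pruned in step 2 contains $\mathcal C_n+\lambda\eta_{n-1}$. The LPs are thus feasible, and they are bounded because (4) inductively forces $z\ge0$. Lemma 2 shows that $W_n$ covers $\mathcal C_n$ within $\lambda\eta_{n-1}+3\delta H=\eta_n$, and it bounds $|W_n|$. By (1), the optimum in step 3 is at most $v_N(p,q)+\varepsilon\Lambda_N$.

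Let player 1 see the memory. We show that, given his information, $l_t$ has law $q_{m_t}$. Step 3 ensures this for $t=1$. If it holds at $t$, with $m_t=w$ and $a_t=a$, then by (3) and step 5,
$$\Pr(b_t=b,\ m_{t+1}=w',\ l_{t+1}=l')=\theta^w_{a,b}(w')\,q_{w'}(l').$$
The state $k_{t+1}$ is drawn independently given $(k_t,a_t,b_t)$, so the assertion holds at $t+1$.

Constraint (4) now says that, conditionally on player 1's information and action,
$$z_{m_t}(k_t)\ge E\big[G_{k_t,l_t}(a_t,b_t)+\lambda z_{m_{t+1}}(k_{t+1})\big].$$
Multiplying by $\lambda^{t-1}$ and summing bounds his payoff by $E\,z_{m_1}(k_1)$, which is the optimum in step 3. ∎

In long mixing games the clock can be removed.

**Corollary 1.** *Let $\lambda=1$, $\rho<1$, $H=\bar G/(1-\rho)$ and $0<\varepsilon\le H$. One clockless strategy with at most $2^{|\mathcal L|}(63dH/\varepsilon)^{d/2}$ states is $\varepsilon$-optimal for all sufficiently large $N$.*

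*Proof.* Put $\delta=\varepsilon/(7H)$ and $r=\lceil1/\delta\rceil$. Let $\overline v$ and $\underline v$ be the maximum and minimum of $v_r$. By Lemma 1(b), $\overline v-\underline v\le2H$. Set
$$g=(\overline v+H)/r,\qquad\mathcal C=\bigcup_{n=1}^r(\mathcal C_n-ng).$$
For each prior $q'$, an optimal strategy gives $(q',z)\in\mathcal C_r$ with $z\le rg\mathbf 1$. So $\mathcal C$ covers $\mathcal C_0$ within $0$.

Prune $\mathcal C$ itself. By Lemma 2, the resulting $W\subset\mathcal C$ covers each $\mathcal C_n-ng$, $0\le n\le r$, within $3\delta H$. Lemma 1(a) and (5) give
$$W+(g+3\delta H)\subset\mathcal D(W).$$
Use steps 3–5 with this one set $W$ and the certificates of the shifted pairs. The proof of Theorem 1 gives $J_N^\tau\le N(g+3\delta H)+O(1)$ as $N\to\infty$.

Against any strategy, player 1 earns at least $\underline v$ in each block of $r$ stages by best replying to its conditional continuation. Thus $v_N\ge\lfloor N/r\rfloor\underline v$, and $J_N^\tau-v_N\le6\delta HN+O(1)$. ∎

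### 6.2 A game that attains the bound

**Theorem 2.** *Fix $\mathcal K,\mathcal L$ with $d\ge1$, and $\rho_0\in(0,1)$. There is a game with these state sets, $10\cdot8^d$ actions per player, payoffs in $[0,1]$, positive transition matrices and $\rho\le\rho_0$, and there are constants $c,C>0$, with the following property. For $\lambda=1$, all $N$ and $M$, and every $M$-state strategy $\tau$,*
$$J_N^\tau-v_N(p,q)\ge cNM^{-2/d}-C.$$
*In particular, for $N\ge C/\varepsilon$, an $\varepsilon$-optimal strategy needs at least $(c/(2\varepsilon))^{d/2}$ states. The corresponding bound holds for player 1 in the same game.*

The belief pair will be encoded by a point of $[-1,1]^d$ whose digits behave like a stack. Define, coordinatewise,
$$T(x)=1-2|x|,\qquad U_\xi(x)=\xi\,(1-x)/2\quad(\xi\in\{\pm1\}^d).$$
Then $T\circ U_\xi$ is the identity on the cube. The map $U_\xi$ *pushes* the digit $\xi$, and $T$ *pops* the top digit $\operatorname{sgn}x$. We set $\operatorname{sgn}0=1$.

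Both players will have to name the top digit at every stage. A digit at depth $n$ returns to the top with probability $4^{-n}$, while storing $n$ digits takes $2^{dn}$ states. This is the source of the rate $M^{-2/d}$.

Mixing transitions contract beliefs, so the expansion in $T$ must come from information that the players reveal. We arrange this with the splitting construction and the jointly controlled lotteries of [2]. The payoffs rest on a variant of the classical relation between the tent map and the parabola (see [17]). Belief dynamics given by an interval map also arise in the game studied by Bressaud and Quas [3].

**States.** Fix $R\ge9d/\rho_0$. For $1\le r\le d$, the simplex
$$\{x\in\mathbb R^r:\ x_i\ge-2R\ \forall i,\ \textstyle\sum_ix_i\le2rR\}$$
contains $[-2R,2R]^r$. Its vertices have coordinates of absolute value at most $4dR$. Let $\pi(x)$ be the vector of barycentric coordinates of $x$. Its entries are the numbers $(x_i+2R)/(4rR)$ and one minus their sum. For $r=0$ the simplex is a point.

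Identify $\mathcal K$ and $\mathcal L$ with the vertex sets for $r=|\mathcal K|-1$ and $r=|\mathcal L|-1$. The pair of states is then a vector $e\in\mathbb R^d$. Its coordinates form a block $I_1$ *owned* by player 1 and a block $I_2$ owned by player 2. Each prior is $\pi(0)$.

**Actions.** Each player chooses
$$(c,\eta,\chi,\iota)\in\{\pm1\}^d\times\{0,1\}^d\times\{\pm1\}\times\mathbb Z_{5\cdot2^d}.$$
Label $2^d$ residues "pop", and label four residues "push $\xi$" for each $\xi$. The *lottery* $\omega$ is the label of the sum of the players' residues $\iota$. If either residue is chosen uniformly, a pop has probability $1/5$ and each push has probability $\frac45\,2^{-d}$. Write $f_\omega$ for the corresponding map $T$ or $U_\xi$.

**Payoffs.** For coordinate $i$, take $c_i$ and $\chi$ from its owner's action. Let $\hat c_i$ and $\hat\eta_i$ be the $i$th entries of $c$ and $\eta$ in the other player's action. Put
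$$u_i=\mathbf 1\{c_i=\hat c_i\}\frac{e_i}{1+R\chi},\qquad g_i=4\hat\eta_i\hat c_i(e_i-u_i)+\frac{(4c_i+2)u_i-2}5,$$
$$G=\sum_{i\in I_2}g_i-\sum_{i\in I_1}g_i.$$
We rescale $G$ to $[0,1]$ at the end.

**Transitions.** Put
$$e_i^+=\begin{cases}1-2c_iu_i&\text{on a pop},\\ \xi_i(1-u_i)/2&\text{on push }\xi.\end{cases}\tag{7}$$
Each player's next state is drawn from $\pi$ of his block of $e^+$. This law depends only on his own state and the actions.

Since $|u_i|\le8d$, we have $|e_i^+|\le17d<2R$, so all transition probabilities are positive. The formula for $\pi$ gives $\rho\le34d/(4R)\le\rho_0$.

**A strategy $\sigma^\circ$ of player 1.** Player 1 keeps a point $x_t\in[-1,1]^d$, starting from $x_1=0$. Write $x_t^1$ for its block $I_1$. At stage $t$ he plays $c=\operatorname{sgn}x_t$ and makes the following independent draws:

- $\iota$ is uniform;
- $\eta_i=1$ with probability $|x_{t,i}|/2$, for each $i$;
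- in state $k$, the sign $\chi$ has probability $\pi_k((1+R\chi)x_t^1)\big/\big(2\pi_k(x_t^1)\big)$.

The two probabilities for $\chi$ sum to one because $\pi$ is affine. Let $\bar x_t$ be $x_t$ with zeros in the coordinates where the players' sign vectors disagree. Set
$$x_{t+1}=f_{\omega_t}(\bar x_t),\qquad\mathrm{err}_t=\|x_t-\bar x_t\|_2^2.\tag{8}$$
Thus $x_t$ is a function of the public history.

**Lemma 3.** *Let player 1 use $\sigma^\circ$, and let player 2 use any strategy $\tau$.*

*(a) Given player 2's information at stage $t$, including his private draws and $b_t$, the state $k_t$ has law $\pi(x_t^1)$. Under the same conditioning, player 1's $\chi$ is uniform and independent of his $\eta$ and $\iota$.*

*(b) For $\lambda=1$ and $C_0=d(8dR+1)$,*
$$\gamma_N(\sigma^\circ,\tau)\ge E\sum_{t=1}^N\mathrm{err}_t-C_0.$$

*Proof.* Fix a stage and drop its index. For coordinate $i$, write (7) as $e_i^+=f(u_i)$, where $f$ is affine and depends on $c_i$ and the lottery. Either $\bar x_i=0$ or $c_i=\operatorname{sgn}\bar x_i$. In both cases the next value of $x_i$ is $f(\bar x_i)$.

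(a) We use induction. If $k$ has law $\pi(x^1)$, then by Bayes' rule $\chi$ is uniform and the posterior of $k$ is $\pi((1+R\chi)x^1)$. The other components of the actions carry no information about $k$. So for $i\in I_1$ the conditional mean of $u_i$, given both actions, is $\bar x_i$. As $f$ and $\pi$ are affine, the next state has law $\pi(x_{t+1}^1)$. Observing $l_{t+1}$ adds no information about it.

(b) Let $\varphi_i=2x_ie_i-x_i^2$, and let $\varphi_i'$ be its value at the next stage. Averaging over the lottery gives, for all real $u,u'$,
$$Ef(u)^2=\frac{(1-2c_iu)^2+(1-u)^2}5=u^2-\frac{(4c_i+2)u-2}5,$$
$$E(f(u)-f(u'))^2=\Big(\frac15\cdot4+\frac45\cdot\frac14\Big)(u-u')^2=(u-u')^2.$$
Given the current states and actions, the mean of $\varphi_i'$ is
$$2f(\bar x_i)f(u_i)-f(\bar x_i)^2=f(u_i)^2-(f(u_i)-f(\bar x_i))^2.$$
Averaging over player 1's residue and the next states therefore gives
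$$g_i+E\varphi_i'=4\hat\eta_i\hat c_i(e_i-u_i)+2\bar x_iu_i-\bar x_i^2.\tag{9}$$

Suppose $i\in I_2$. Then $4\hat\eta_i\hat c_i$ is drawn by player 1 and has mean $2x_i$, independently of $e_i$ and player 2's action. If the signs agree, then $\bar x_i=x_i$ and (9) averages to $2x_ie_i-x_i^2$. Otherwise $u_i=\bar x_i=0$, and it averages to $2x_ie_i$. In both cases the result is $\varphi_i+(x_i-\bar x_i)^2$.

Suppose $i\in I_1$, and condition as in (a). The means of $e_i$, $u_i$ and $\varphi_i$ are $x_i$, $\bar x_i$ and $x_i^2$. Also $\hat c_i(x_i-\bar x_i)$ is either $0$ or $-|x_i|$. So (9) averages to at most
$$\bar x_i^2=E\varphi_i-(x_i-\bar x_i)^2.$$

Let $\Phi_t=\sum_{I_2}\varphi_i-\sum_{I_1}\varphi_i$ at stage $t$. The two cases give
$$E[G_{k_t,l_t}(a_t,b_t)+\Phi_{t+1}]\ge E[\Phi_t+\mathrm{err}_t].$$
Sum over $t$, using $\Phi_1=0$ and $|\Phi_{N+1}|\le C_0$. ∎

It remains to show that a small memory forces errors. The next lemma is proved in the Appendix.

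**Lemma 4.** *There is $c_d>0$, depending only on $d$, such that every $M$-state strategy played against $\sigma^\circ$ satisfies*
$$1+E\sum_{t=1}^N\mathrm{err}_t\ge c_d\,N\,(M|\mathcal L|)^{-2/d}.$$

*Proof of Theorem 2.* Exchanging the players and their blocks leaves the construction unchanged except for the sign of $G$. Lemma 3(b), applied to player 2's version of $\sigma^\circ$, therefore gives $v_N\le C_0$. Lemmas 3 and 4 now yield
$$J_N^\tau-v_N\ge\gamma_N(\sigma^\circ,\tau)-C_0\ge c_dN(M|\mathcal L|)^{-2/d}-1-2C_0.$$
The same exchange gives the bound for player 1. An increasing affine rescaling of $G$ to $[0,1]$ changes only the constants. ∎

**Remark.** The case $|\mathcal K|=1$ is allowed. Player 2 then sees the entire state, and he still needs order $\varepsilon^{-(|\mathcal L|-1)/2}$ memory states.

Also, a strategy that recalls only the last $n$ stages needs at most $(|\mathcal A||\mathcal B||\mathcal L|)^n$ states, and this number does not depend on $\rho_0$. For small $\rho_0$, its long-run error per stage therefore cannot be $O(\rho^n)$. Fast mixing of the states alone thus does not make short recall accurate at the mixing rate. Compare the finite-window results obtained under filter stability in single-agent control [12].

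## 7 Case study

The underwater jamming game of [14] has three sensor states, two jammer states and two actions per player, so $d=3$. Its tables give $\bar G=154.4$ and $\rho=0.7$, hence $H<515$. By Theorem 1, either player has an $\varepsilon$-optimal strategy with $O(\varepsilon^{-3/2})$ states, uniformly in $N$ and $\lambda\le1$.

For comparison, the bound of [14] for windows of length $n$ is $\bar G\sum_{t=n}^{N-1}\lambda^t$. At $\lambda=0.9$ and large $N$, certifying $\varepsilon$-optimality by this bound takes $n\approx\log(\bar G/\varepsilon)/\log(1/0.9)$. The jammer then has $2\cdot8^{n-1}$ histories at the last stage of a window, which is of order about $\varepsilon^{-19.7}$. At $\lambda=1$ that bound requires windows of length proportional to $N$. These are comparisons of proved guarantees as $\varepsilon\to0$. We do not claim that the exponent $3/2$ is necessary in this particular game.

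## 8 Conclusion

In long undiscounted mixing games, the worst-case memory for error $\varepsilon$ per stage is $\Theta(\varepsilon^{-d/2})$ states. Each of the $d$ degrees of freedom of the dual game statistic costs $\frac12\log_2(1/\varepsilon)$ bits. Neither a clock nor hiding the memory improves this order.

Two cases remain unsettled. Without mixing or discounting, Theorem 1 gives $O((N/\varepsilon)^{d/2})$ states, and we have not shown that the dependence on $N$ is necessary. For a fixed $\lambda<1$ we have proved only the upper bound.

## 9 Appendix

### Proof of Lemma 4

A direct count of digits is not enough, for three reasons. Errors alter $x_t$. They are cheap when a coordinate is near zero. Finally, player 1's draws $\eta$ leak information about deep digits.

*Step 0: a description of the play.* Let $S_t=(m_t,l_t)$, which takes at most $M'=M|\mathcal L|$ values. By Lemma 3(a), the process $(S_t,x_t,\bar x_t)$ can be generated from the following independent variables: $S_1$, lotteries $\omega_t$, uniform vectors $V_t\in[0,1]^d$, and auxiliary seeds $\zeta_t$.

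Player 2's sign vector, which we call his *guess*, is a function of $(t,S_t,\zeta_t)$. The next state $S_{t+1}$ is a function of $(t,S_t,\zeta_t,\omega_t)$ and the *observation*
$$\mathrm{Obs}(x_t,V_t)=\big(\operatorname{sgn}x_{t,i},\ \mathbf 1\{V_{t,i}<|x_{t,i}|/2\}\big)_{i\le d}.$$
The seed supplies player 2's randomization, his state transition, player 1's uniform $\chi$, and player 1's residue given $\omega_t$ and $b_t$. The point $x_t$ follows (8).

Put $\varepsilon=(1+E\sum_t\mathrm{err}_t)/N$, and let $n$ be least with $2^{dn}\ge2M'$. Since $4^n\le4(2M')^{2/d}$, it suffices to bound $4^n\varepsilon$ below by a positive constant depending only on $d$. We may assume $4^n\varepsilon\le1$. All distances below are in the maximum norm.

*Step 1: an error-free process.* Let $X_1$ be uniform on the cube and independent of everything else, and let $X_{t+1}=f_{\omega_t}(X_t)$. The uniform law is preserved by $T$, and by $U_\xi$ with uniform $\xi$. So every $X_t$ is uniform.

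Let $D_t=\|x_t-X_t\|$. The Lipschitz constant of $f_{\omega_t}$ has mean $\frac15\cdot2+\frac45\cdot\frac12=\frac45$, and $\omega_t$ is independent of $(x_t,\bar x_t,X_t)$. Thus
$$ED_{t+1}\le\tfrac45\big(ED_t+E\sqrt{\mathrm{err}_t}\big).$$
Using $D_1\le1$, the Cauchy–Schwarz inequality and $\varepsilon\ge1/N$, we get
$$\sum_{t\le N}ED_t\le5+4N\sqrt\varepsilon\le9N\sqrt\varepsilon.\tag{10}$$

*Step 2: counting.* Let $\kappa_j(x)=\operatorname{sgn}T^j(x)$. Fixing $\kappa_0,\dots,\kappa_{j-1}$ defines a *$j$-cell*, which is a cube of side $2^{1-j}$. Let $\alpha_j(t)$ be the least error probability in predicting $\kappa_j(X_t)$ from $S_t$ and the $j$-cell of $X_t$.

Applying the best predictors in succession predicts the $n$-cell of $X_t$ from $S_t$ alone. This fails with probability at most $\sum_{j<n}\alpha_j(t)$. It succeeds with probability at most $M'2^{-dn}\le\frac12$, since only $M'$ cells can be output. Hence
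$$\sum_{j<n}\alpha_j(t)\ge\tfrac12.\tag{11}$$

*Step 3: descents.* Fix $j<n$. A word of $r$ letters "pop" or "push" defines heights $h_0=j,h_1,\dots,h_r$, which fall by one on a pop and rise by one on a push. It is a *descent* if $h_r=0$ and $0<h_s<j$ for $0<s<r$. For $j=0$ the only descent is the empty word. A descent is *short* if
$$r\le20j\qquad\text{and}\qquad\sum_{s=0}^r2^{-h_s/2}\le60.$$
We claim that the total probability $\Pi_j$ of the short descents satisfies
$$\Pi_j\ge\tfrac25\,4^{-j}.\tag{12}$$

This is clear for $j=0$. For $j\ge1$, exchange the probabilities $\frac15$ and $\frac45$ of the two letters. This multiplies the probability of every descent by $4^j$. Run the new walk from $j$ until it hits $0$. It steps down first and does not return to $j$ with probability at least $\frac45\cdot\frac34=\frac35$.

Its mean duration is $5j/3$. It visits each level at most $5/3$ times in expectation, so the mean of $\sum_s2^{-h_s/2}$ is less than 6. By Markov's inequality it is a short descent with probability at least $\frac35-\frac1{12}-\frac1{10}>\frac25$. This proves (12).

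*Step 4: accurate play along a descent predicts a digit.* Fix $\delta\in(0,1]$, a time $t\le N-20j$ and a short descent $w$ of length $r$. Throughout this step, condition on the event $\mathcal E_{t,w}$ that the lotteries from time $t$ on begin with $w$. This does not affect the law of $(S_t,x_t,X_t)$ or of the pushed digits.

For $0\le s\le r$ let $F_s=f_{\omega_{t+s-1}}\circ\dots\circ f_{\omega_t}$, with $F_0$ the identity. Then $F_s$ is $2^{j-h_s}$-Lipschitz, and $F_s(X_t)$ is uniform. Cancelling each factor $T\circ U_\xi$ shows two further facts:

- $T^0,\dots,T^j$ all occur among the $F_s$, and $F_r=T^j$.
- For $s<r$, the map $F_s$ is some $T^i$ with $i<j$, followed by zero or more pushes. Hence $\operatorname{sgn}F_s$ is constant on the interior of each $j$-cell.

Let $x^\circ$ be the center of the $j$-cell of $X_t$. Simulate player 2 from $S_t$ with the actual seeds and lotteries, but give him the observations $\mathrm{Obs}(F_s(x^\circ),V_{t+s})$ for $s<r$. Let $\kappa^\circ$ be his simulated guess at time $t+r$. Let $\mathcal V$ be the event that
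$$\big|V_{t+s,i}-|F_s(x^\circ)_i|/2\big|>2^{-h_s-1}\qquad\text{for all }s<r\text{ and all }i.$$
Since $h_s\ge1$ for $s<r$, its probability given $(S_t,X_t)$ is at least
$$\prod_{s<r}(1-2^{-h_s})^d\ge\exp(-120d).$$

Both $\kappa^\circ$ and $\mathcal V$ are determined by $S_t$, the $j$-cell of $X_t$, and variables independent of $(S_t,X_t)$. Conditionally on all of these, $\kappa^\circ$ errs at least as often as the best predictor from $S_t$ and the cell. Therefore
$$\Pr\big(\mathcal V\cap\{\kappa^\circ\ne\kappa_j(X_t)\}\big)\ge\exp(-120d)\,\alpha_j(t).\tag{13}$$

Consider the three events

- $B_1$: $D_t>\delta2^{-j}$;
- $B_2$: $|F_s(X_t)_i|<2\delta2^{-h_s/2}$ for some $s\le r$ and some $i$;
- $B_3$: $\mathrm{err}_{t+s}\ge\delta^22^{-h_s}$ for some $s\le r$.

Suppose that none of them occurs. Then $\|F_s(x_t)-F_s(X_t)\|\le\delta2^{-h_s}$. So these two points have the same signs, and every coordinate of $F_s(x_t)$ has absolute value at least $\delta2^{-h_s/2}$. If $x_{t+s}=F_s(x_t)$, a wrong guess at time $t+s$ would therefore cause $B_3$. By induction on $s$, all guesses from $t$ to $t+r$ are correct and $x_{t+s}=F_s(x_t)$. In particular, the last guess is $\kappa_j(X_t)$.

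The agreement of signs also puts $x_t$ in the $j$-cell of $X_t$, so $\|F_s(x_t)-F_s(x^\circ)\|\le2^{-h_s}$. Almost surely $X_t$ is interior to that cell, and then $F_s(x_t)$ and $F_s(x^\circ)$ have the same signs for $s<r$. If $\mathcal V$ holds as well, the actual and simulated observations coincide, which gives $\kappa^\circ=\kappa_j(X_t)$.

The event in (13) is thus contained, up to a null set, in $B_1\cup B_2\cup B_3$. Markov's inequality for $B_1$ and a union bound for $B_2$ give
$$\exp(-120d)\,\alpha_j(t)\le\frac{2^jED_t}\delta+120d\,\delta+\Pr(B_3\mid\mathcal E_{t,w}).\tag{14}$$

*Step 5: charging the errors.* Fix a time $t'$ and a level $h\ge0$. Consider the pairs $(t,w)$ for which $t'=t+s$ and $h_s=h$ for some $s\le r$.

Their events $\mathcal E_{t,w}$ are disjoint. Indeed, $t$ must be the last time up to $t'$ at which the walk of pushes and pops stood $j-h$ above its position at $t'$. The lotteries then determine $w$.

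Each of these events also requires the walk to reach, at or after $t'$, the level $h$ below its position at $t'$. This has probability at most $4^{-h}$ and is independent of $\mathrm{err}_{t'}$. Hence
$$\sum_{t,w}\Pr(\mathcal E_{t,w}\cap B_3)\le\sum_{t'\le N}\sum_{h\ge0}4^{-h}\Pr\big(\mathrm{err}_{t'}\ge\delta^22^{-h}\big)\le\frac{2N\varepsilon}{\delta^2}.\tag{15}$$

Multiply (14) by $\Pr(\mathcal E_{t,w})$, sum over $t\le N-20j$ and short descents $w$, and divide by $N\Pi_j$. For the remaining times use $\alpha_j(t)\le1$. By (10), (12) and (15),
$$\frac1N\sum_{t\le N}\alpha_j(t)\le\frac{20j}N+\exp(120d)\Big(\frac{9\cdot2^j\sqrt\varepsilon}\delta+120d\,\delta+\frac{5\cdot4^j\varepsilon}{\delta^2}\Big).$$
Choose $\delta=(4^j\varepsilon)^{1/4}\le1$. Since $j/N\le4^j\varepsilon$, the right side is at most $C_d(4^j\varepsilon)^{1/4}$, with $C_d$ depending only on $d$. Summing over $j<n$ and using (11) gives
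$$\tfrac12\le3C_d(4^n\varepsilon)^{1/4}.$$
This is the required lower bound on $4^n\varepsilon$. ∎
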